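\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fn}{\mathcal{F}_n}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lb}{\bar\ell}
\newcommand{\Zbar}{\overline{Z}}
\newcommand{\nrm}[1]{\left\| #1 \right\|}
\newcommand{\scal}[1]{\left\langle #1 \right\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem*{notation}{Notation}

\begin{document}

\title{Optimal recursive estimation of the conditional geometric median under Wasserstein regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
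\maketitle

\begin{abstract}
The conditional geometric median of a Hilbert-valued response is estimated at a point, when the conditional law is a $\beta$-H\"older function of a $d$-dimensional covariate for the Wasserstein distance of order $p\in[1,2]$. The minimax rate is determined, logarithms included, in terms of the small ball exponent $s$ of the conditional law at its median. The regression rate $n^{-\beta/(2\beta+d)}$ can be reached if and only if $s>(\beta/d+1-1/p)^{-1}$. This covers cases where the median is not $\beta$-H\"older, and where all medians with weights depending only on the covariates lose a power of $n$. In every case the minimax rate is attained by a stochastic gradient algorithm whose bandwidth depends on the distance from the new response to the current estimate. A central limit theorem is given for its averaged version. Finally, near a log-concave law, the conditional expectation of a bounded function can be estimated at the regression rate exactly when the function has $d/(2\beta+d)$ derivatives in a Besov sense, whereas local averaging requires one full derivative.
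\end{abstract}

\section{Introduction}

When curves or large vectors are recorded together with covariates, one often wants to know how the center of the response moves with the covariates, by a method that resists outliers and can be updated as the data arrive. A standard choice of center for a law $\mu$ on a Hilbert space $H$ is the geometric median, the minimizer of
\[
z\longmapsto\int\left(\nrm{y-z}-\nrm{y}\right)\mu(dy),
\]
see \cite{Kem87}. For $H=\R$ it is the usual median. It can be estimated efficiently by averaged stochastic gradient algorithms (\cite{CCZ13}, \cite{CCG17}).

Conditional medians are usually estimated by weighting each observation according to the position of its covariate: see \cite{BG90} and \cite{Cha91} for real responses, \cite{CG00} for vectors and \cite{CC19} for functional data. \cite{CCZ12} put such weights in a recursive algorithm, and proposed to describe the regularity of the problem by a H\"older condition on the conditional law in the Wasserstein distance $\W_2$. This condition needs no density and allows mutually singular conditional laws. They obtained the usual rate of nonparametric regression, up to a logarithm, and a central limit theorem. To pass from the law to its median they also assumed that $\E[\nrm{Y-z}^{-2}\,|\,X=x]$ is bounded in $z$ and $x$. No law on the line or in the plane has this property, as one sees by integrating in $z$.

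Wasserstein regularity has since become a common hypothesis. \cite{DMP23} and \cite{BCJ25} use it to estimate the conditional law in the distance $\W_1$ by local averaging, which gives rates for $\W_1$-Lipschitz functionals. \cite{IK26} obtain the regression rate under it for a robust version of local Fr\'echet regression. The median, however, is not a Lipschitz functional. As far as we know, the accuracy with which it can be estimated under this hypothesis has not been determined, even for a real response with a density bounded above and below.

\medskip

We determine this accuracy, and find that it is not governed by the smoothness of the median. Take a real covariate, and a real response whose conditional law is $\W_2$-Lipschitz, with a density bounded above and below. The conditional median may be no better than $2/3$-H\"older, and kernel or nearest neighbor medians may converge no faster than $n^{-2/7}$, the rate that goes with this smoothness. Yet the minimax rate is $n^{-1/3}$, as if the median were Lipschitz. The reason is that the bias comes from the responses lying close to the median. These are few, so they can be given a smaller bandwidth at little cost in variance.

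This leads to a recursive algorithm which still stores a single element of $H$. We prove that it is minimax for every Wasserstein order $p\in[1,2]$ and every polynomial concentration of the law at its median, atoms included. We then show that the phenomenon is general, by characterizing all the bounded functions whose conditional expectation can be estimated at the regression rate near a log-concave law.

\medskip

Several ingredients have precedents. Bandwidths attached to the observations were used in density estimation by \cite{Abr82}. Treating the scales of one variable separately when smoothing in another is familiar from wavelet methods (\cite{NvS97}; see \cite{TY25} for conditional laws with smooth densities), and telescoping over scales is the basis of multilevel Monte Carlo (\cite{Gil08}). That two-point tests govern the estimation of linear functionals over convex classes is due to \cite{DL91}. The optimization over scales in our last theorem is the one behind the spaces of means of \cite{LP64}.

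Section 2 presents the algorithm and the results, Section 3 works out some special cases, and Section 4 contains the proofs.

\section{Notations, hypotheses and main results}

Let $H\neq\{0\}$ be a separable real Hilbert space, and let $(X_n,Y_n)_{n\geq1}$ be independent copies of a pair $(X,Y)$ with values in $\R^d\times H$. Write $\pi$ for the density of $X$, and fix a version $\mu_t$ of the law of $Y$ given $X=t$. After a translation, the point of interest is $t=0$. Set $D(a)=a/\nrm{a}$, $D(0)=0$, and
\[
G(z)=\int(\nrm{y-z}-\nrm{y})\,\mu_0(dy),\qquad \Phi(z)=\int D(z-y)\,\mu_0(dy).
\]
The function $G$ is convex and $\Phi(z)$ is a subgradient at $z$. The distance $\W_p(\mu,\mu')$ is the minimum of $(\E\nrm{V-V'}^p)^{1/p}$ over the couplings $(V,V')$ of $\mu$ and $\mu'$; the two laws need not have moments.

We fix $\beta\in(0,1]$, $p\in[1,2]$, $M\geq1$ and $s\geq0$. We put $\alpha=1-1/p$ and suppose throughout that $s\alpha<1$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

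\begin{itemize}
\item[\textbf{A1.}] $G$ has a minimizer $m$ with $\nrm m\leq M$, and $G(m+v)-G(m)\geq\nrm v^2/M$ for $\nrm v\leq1$.
\item[\textbf{A2.}] $\pi\leq M$, $\pi(0)\geq1/M$, and $|\pi(t)-\pi(0)|\leq M|t|^\beta$ for all $t$.
\item[\textbf{A3.}] $\W_p(\mu_t,\mu_0)\leq M|t|^\beta$ for all $t$.
\item[\textbf{A4.}] $\mu_0\{y:\nrm{y-m}\leq r\}\leq Mr^s$ for all $r>0$.
\end{itemize}

\begin{rem}
Assumption \textbf{A1} holds for some $M$ whenever $\mu_0$ is not carried by a line (see Section~\ref{sec:geom}), and, for $H=\R$, whenever $\mu_0$ has a density bounded below near $m$. Assumption \textbf{A4} involves one law and one center. It is void for $s=0$, and it follows from a finite inverse moment of order $s$. It remains true when $s$ is decreased. Since the threshold $s_*$ below satisfies $s_*\alpha<1$, the restriction $s\alpha<1$ costs nothing in the rate.
\end{rem}

Define
\[
\rho_n=n^{-\frac{\beta}{2\beta+d}},\quad
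\theta=\frac d{2\beta+d},\quad
s_*=\Big(\alpha+\frac\beta d\Big)^{-1},\quad
\omega=\theta\Big(\frac s{s_*}-1\Big),\quad
\nu=\frac{2+s-2s\alpha}{2\beta+d}.
\]
Let $\sigma=s$ if $s\geq1$, and $\sigma=p(1-s\alpha)$ if $s\leq1$, so that $\sigma\geq\max(1,s)$. With $L_n=\ln(en)$, the minimax rate will be
\begin{equation}\label{eq:rate}
\delta_n=\begin{cases}
\rho_n&\text{if }s>s_*,\\
\rho_n\,L_n^{(1+\theta)/2}&\text{if }s=s_*,\\
\rho_n^{\sigma/(\sigma-\omega)}&\text{if }s<s_*.
\end{cases}
\end{equation}

Let $K\geq0$ be a Lipschitz kernel on $\R^d$, with integral $1$, vanishing outside the unit ball. Put $r_n=\delta_n^{1/\sigma}$. Put $b_n=n^{-1/(2\beta+d)}$ if $s\neq s_*$, and $b_n=(nL_n)^{-1/(2\beta+d)}$ if $s=s_*$. The algorithm starts from $Z_1=0$ and reads
\begin{equation}\label{eq:algo}
\begin{aligned}
Z_{n+1}&=Z_n+\gamma_n\,D(Y_{n+1}-Z_n)\,\frac1{h_n^d}K\Big(\frac{X_{n+1}}{h_n}\Big),\\
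h_n&=b_n\,\min\big\{1,\max(\nrm{Y_{n+1}-Z_n},r_n)\big\}^{\nu}.
\end{aligned}
\end{equation}
With a deterministic $h_n$, the first line is the algorithm of \cite{CCZ12}. The second line can be understood as follows. The responses at distance about $r$ from $m$ have mass at most of order $r^s$. Used with a bandwidth $h$, they add to the gradient a bias $h^\beta r^{s\alpha-1}$ and a variance $r^s/(nh^d)$. These balance when $h$ is proportional to $r^\nu$, and leave an error $\rho_nr^\omega$. The target is not changed, because the weight integrates to $1$ in the covariate for each value of the response.

Our main result consists of the next two theorems.

\begin{thm}\label{thm:upper}
Let $\gamma_n=c_\gamma/n$ with $c_\gamma\geq12M^2$. There is a constant $C$, which does not depend on $H$, such that for all $n$
\[
\sup_{\mathcal P}\ \E\nrm{Z_n-m}^2\leq C\delta_n^2 .
\]
\end{thm}

\begin{thm}\label{thm:lower}
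Suppose that $\dim H\geq s$ and that $M$ exceeds a constant depending on $(d,\beta,p,s)$. There is $c>0$ such that, for large $n$ and every estimator $\widehat m_n$ based on $n$ observations,
\[
\sup_{\mathcal P}\ \PP\left(\nrm{\widehat m_n-m}\geq c\,\delta_n\right)\geq c .
\]
This remains true if we require in addition that $\nrm Y\leq1$, that $\W_p(\mu_t,\mu_{t'})\leq M|t-t'|^\beta$ for all $t,t'$, and that every $\mu_t$ gives mass at most $Mr^s$ to every ball of radius $r$.
\end{thm}

For instance, if $d=\beta=1$ and $p=2$, then $s_*=2/3$. The inverse moment of order $2$ can thus be replaced by one of any order larger than $2/3$, and no estimator reaches $n^{-1/3}$ under a smaller order.

As in \cite{PJ92}, the average $\Zbar_n=n^{-1}\sum_{k\leq n}Z_k$ needs no condition on $c_\gamma$.

\begin{thm}\label{thm:clt}
Assume \textbf{A1}--\textbf{A4} with $s>\max(1,s_*)$. In \eqref{eq:algo}, replace $b_n$ by $\tilde b_n=n^{-\eta}b_n$ and take $\gamma_n=c_\gamma n^{\eta-1}$, with $c_\gamma>0$. If $\eta>0$ is small enough, depending on $(d,\beta,p,s)$, then
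\[
\frac n{\big(\sum_{k\leq n}\tilde b_k^{-d}\big)^{1/2}}\left(\Zbar_n-m\right)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\left(0,\Gamma^{-1}\Sigma\Gamma^{-1}\right),
\]
where, with $\Pi_y=D(y-m)\otimes D(y-m)$,
\[
\Gamma=\int\frac{\mathbf I_H-\Pi_y}{\nrm{y-m}}\,\mu_0(dy),\qquad
\Sigma=\frac{\int K^2}{\pi(0)}\int\frac{\Pi_y}{\min(1,\nrm{y-m})^{\nu d}}\,\mu_0(dy).
\]
\end{thm}

We next show that the usual estimators cannot reach $\delta_n$. Call \emph{covariate weights} any nonnegative functions $w_1,\dots,w_n$ of $(X_1,\dots,X_n)$ with sum $1$. Kernel and nearest neighbor weights are examples. Fix once and for all a compactly supported Lipschitz density $\pi_*$ on $\R^d$, which is a positive constant on the unit ball. For $1\leq s\leq\dim H$, let $k=\lceil s\rceil$, and let $\mu$ have a density proportional to $\nrm y^{s-k}$ on the unit ball of $\R^k\subset H$. Let $P_*$ be the model with $\pi=\pi_*$ and
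\begin{equation}\label{eq:Pstar}
\mu_t(dy)=\Big(1+\tfrac12\sign(y_1)\ind{\nrm y^s\leq|t|^{\beta'}}\Big)\mu(dy),\qquad \beta'=\frac{sp}{s+p}\,\beta<\beta .
\end{equation}

\begin{thm}\label{thm:weights}
The model $P_*$ belongs to $\mathcal P$ for $M$ large, and meets the additional requirements of Theorem~\ref{thm:lower}. Under $P_*$ the following hold.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for all $n$, all covariate weights and every minimizer $\widehat m_n$ of $z\mapsto\sum_iw_i\nrm{Y_i-z}$,
\[
\PP\left(\nrm{\widehat m_n-m}\geq c\,n^{-\beta'/(2\beta'+d)}\right)\geq c.
\]
\item[(ii)] Let $d=1$, $p=2$ and $1<s<2$. Run the first line of \eqref{eq:algo} with $h_n=n^{-\zeta}$ and $\gamma_n=c_\gamma n^{-\gamma}$, where $\zeta>0$ and $\max(1/2,\zeta(1+2\beta'))<\gamma<1$. Then $h_n^{-\beta'}(\Zbar_n-m)$ converges in probability to a nonzero vector.
\end{itemize}
\end{thm}

The rate in (i) is always slower than $\delta_n$ by a power of $n$: for $s\geq s_*$ because $\beta'<\beta$, and for $1\leq s<s_*$ because \eqref{eq:rate} then reads $\delta_n=n^{-\beta'/(\beta'+d)}$. In (ii) we may take $(2\beta+1)^{-1}<\zeta<(2\beta'+1)^{-1}$ and $\gamma$ close to $1$. These values are allowed in the central limit theorem of \cite{CCZ12}, and yet $\sqrt{nh_n}\,\|\Zbar_n-m\|\to\infty$. So the order $2$ of their inverse moment cannot be lowered for their algorithm.

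\medskip

Our last result concerns general functionals. Let $\mu$ be a log-concave law on $H$, for instance a Gaussian law. If $p=1$, any law with a finite first moment is allowed. Let $\mathcal Q$ be the class of models with
\[
\pi=\pi_*,\qquad \tfrac12\mu\leq\mu_t\leq2\mu,\qquad \W_p(\mu_t,\mu_{t'})\leq|t-t'|^\beta\quad\text{for all }t,t'.
\]
Let $\psi:H\to[0,1]$ be measurable and not $\mu$-almost surely constant. Denote by $\mathcal R_n(\psi)$ the minimax root mean square error over $\mathcal Q$ for the estimation of $\int\psi\,d\mu_0$.

Let $C_b^1$ be the space of bounded functions on $H$ with a bounded continuous gradient. For $f\in C^1_b$, put $[f]=\nrm{\nabla f}_{L^{1/\alpha}(\mu)}$ if $p>1$, and $[f]=\sup\nrm{\nabla f}$ if $p=1$. Set
\[
\kappa_j^2=\inf_{f\in C_b^1}\left\{\nrm{\psi-f}_{L^2(\mu)}^2+4^{-j}[f]^2\right\},\qquad
q=\frac2{1+\theta},\qquad B_J=\sum_{j=0}^J\big(2^{j\theta}\kappa_j\big)^q .
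\]

\begin{thm}\label{thm:besov}
There are $c,C>0$ such that, for large $n$,
\[
c\inf_{J\geq0}\left\{\rho_nB_J^{1/q}+\kappa_J^2\right\}\leq\mathcal R_n(\psi)\leq C\inf_{J\geq0}\left\{\rho_nB_J^{1/q}+\kappa_J\right\}.
\]
If $\psi$ is the indicator of a set, the last $\kappa_J$ can be replaced by $\kappa_J^2$, so that the bounds match. For every $\psi$,
\[
\mathcal R_n(\psi)=O(\rho_n)\iff B_\infty<\infty,
\]
whereas averages $\sum_iw_i\psi(Y_i)$ with covariate weights can attain $O(\rho_n)$ over $\mathcal Q$ if and only if $\sup_j2^j\kappa_j<\infty$.
\end{thm}

The condition $B_\infty<\infty$ defines a real interpolation space. For $p=2$ and $\mu$ uniform on a Euclidean ball, it is the Besov space $B^{\theta}_{2,q}$, while the condition for local averages defines the Sobolev space $W^{1,2}$.

\begin{rem}
Theorem~\ref{thm:upper} extends to geometric quantiles, hence to all real quantiles. For $\nrm v<1$, replace $G(z)$ by $G(z)-\scal{v,z}$ and $D(Y_{n+1}-Z_n)$ by $D(Y_{n+1}-Z_n)+v$; the proof is unchanged. Note also that the tuning uses $\beta$, $p$ and an exponent $s$ for which \textbf{A4} holds. We do not study adaptation to these parameters.
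\end{rem}

\section{Examples}

\subsection{Real and multivariate responses}

For a real response with a conditional density bounded above and below, $s=1$. The regression rate is then attainable if and only if $\beta p>d$. When $d=\beta=1$ and $p=2$, the model \eqref{eq:Pstar} has conditional density
\[
\tfrac12+\tfrac14\sign(y)\ind{|y|\leq|t|^{2/3}},\qquad |y|\leq1,
\]
and conditional median $|t|^{2/3}/3$ for $|t|\leq1$. This is the example of the introduction. The bandwidth in \eqref{eq:algo} is $n^{-1/3}|Y_{n+1}-Z_n|^{2/3}$, apart from the truncations.

For a response with a bounded density in $\R^k$ and $p=1$, we may take $s=k$. The regression rate is attainable if and only if $k>d/\beta$, and covariate weights are suboptimal in every dimension $k$. If nothing is assumed on the concentration, then $s=0$ and $\delta_n=n^{-\beta p/(2\beta p+d(p+1))}$. Table~\ref{tab} gives some values.

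\begin{table}[ht]
\caption{Rates for a Lipschitz conditional law ($\beta=1$).}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}\hline
$d$&$p$&$s$&Minimax rate&Lower bound for covariate weights\\ \hline\hline
1&2&1&$n^{-1/3}$&$n^{-2/7}$\\
1&1&1&$n^{-1/3}(\ln n)^{2/3}$&$n^{-1/4}$\\
3&1&1&$n^{-1/7}$&$n^{-1/8}$\\
1&1&$k\geq2$&$n^{-1/3}$&$n^{-k/(3k+1)}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{The conditional distribution function}

Let $\mu$ be uniform on $[-1,1]$ and $\psi(y)=\ind{y\leq0}$. Replacing the jump by a ramp of width $r$ gives $\kappa_j^2\leq C(r+4^{-j}r^{2\alpha-2})$. Integrating $\psi=(\psi-f)+f$ against $\sign(y)\ind{|y|\leq r}$ gives $r\leq C(r^{1/2}+2^jr^{2-\alpha})\kappa_j$. With $r^{3-2\alpha}=4^{-j}$, we see that $\kappa_j$ is of exact order $2^{-j/(3-2\alpha)}$. By Theorem~\ref{thm:besov}, $\PP(Y\leq0\,|\,X=0)$ can be estimated at the regression rate if and only if $\beta p>d$, and the Nadaraya--Watson estimator never attains this rate over $\mathcal Q$.

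\section{Proofs}

\begin{notation}
The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $d,\beta,p,s,M,K,\pi_*$ and the tuning constants, and in Section~\ref{sec:besov} on $\mu$ and $\psi$. We write $\wedge$ and $\vee$ for minimum and maximum, and $\Fn$ for the $\sigma$-algebra of the first $n$ observations. We set $\ell_n=\nrm{Z_n-m}$ and $\lb_n=\ell_n\wedge1$, and write the recursions as $Z_{n+1}=Z_n-\gamma_nU_{n+1}$.
\end{notation}

\subsection{About the assumptions}\label{sec:geom}

We use two standard inequalities, valid for $a\neq0$:
\begin{align}
\nrm{D(a)-D(a')}&\leq\frac{2\nrm{a-a'}}{\nrm a\vee\nrm{a'}},\label{eq:G1}\\
\nrm{a+v}-\nrm a-\scal{D(a),v}&\geq\frac{\nrm v^2-\scal{D(a),v}^2}{2(\nrm a+\nrm v)}.\label{eq:G2}
\end{align}
The second holds because its numerator equals $\nrm{a+v}^2-\scal{D(a),a+v}^2$. At a minimizer, $\nrm{\Phi(m)}\leq\mu_0\{m\}$. Hence, for $\nrm v\leq1$,
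\begin{equation}\label{eq:growth}
G(m+v)-G(m)\geq\int_{y\neq m}\frac{\nrm v^2-\scal{v,\Pi_yv}}{2(\nrm{y-m}+1)}\,\mu_0(dy).
\end{equation}
If $\mu_0$ is not carried by a line, the operator $\int\Pi_y(\nrm{y-m}+1)^{-1}\mu_0(dy)$ has rank at least $2$. Its trace then exceeds its norm, and \textbf{A1} follows.

The next one-sided bound has no singularity at $a=0$. It is what allows us to treat atoms.

\begin{lem}\label{lem:cone}
Let $\nrm e=1$ and $u(a)=\scal{D(a),e}$. For all $a,w\in H$ and $\tau>0$,
\[
u(a+\tau e+w)\geq u(a)-8\nrm w^2/\tau^2 .
\]
\end{lem}

\begin{proof}
We may assume $\nrm w<\tau/2$. Then $v=\tau e+w$ satisfies $u(v)>0$ and
\[
1-u(v)\leq1-u(v)^2\leq\nrm w^2/\nrm v^2\leq4\nrm w^2/\tau^2.
\]
It suffices to prove that $u(a+v)\geq u(a)+u(v)-1$. If $u(a)\geq0$, then $\scal{a+v,e}\geq(u(a)\wedge u(v))(\nrm a+\nrm v)$, so $u(a+v)\geq u(a)\wedge u(v)$, which is enough. If $u(a+v)\leq0$, apply the first case to $-a-v$ in place of $a$. Otherwise $u(a)<0<u(a+v)$ and the claim is clear.
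\end{proof}

\subsection{First properties}

The exponents satisfy
\begin{equation}\label{eq:exp}
\nu\beta=\omega+1-s\alpha,\qquad \nu d=s-2\omega .
\end{equation}
Take $n$ large enough for $\delta_n\leq1$. Then $\delta_n\leq r_n\wedge r_n^s$. Put $I_n(a)=r_n^a+\int_{r_n}^1r^{a-1}dr$, and note that $r^a\leq CI_n(a)$ on $[r_n,1]$. In each of the three cases of \eqref{eq:rate}, the definitions give
\begin{equation}\label{eq:balance}
b_n^\beta I_n(\omega)\leq C\delta_n,\qquad b_n^{-d}I_n(2\omega)\leq Cn\delta_n^2 .
\end{equation}

We study one step of the algorithm from a point $z\in H$. For $0<b\leq b_n$, set
\[
h(r)=b\,(1\wedge(r\vee r_n))^\nu,\qquad k_t(r)=h(r)^{-d}K(t/h(r)),\qquad U=D(z-Y)\,k_X(\nrm{Y-z}).
\]
Let $\ell=\nrm{z-m}$, $\lb=\ell\wedge1$ and $Q=1+(\lb/r_n)^s$. Since $\sigma\geq1\vee s$,
\begin{equation}\label{eq:Q}
Q=1+(\lb^{\,\sigma}/\delta_n)^{s/\sigma}\leq2+\lb/\delta_n .
\end{equation}

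\begin{prop}\label{prop:step}
Under \textbf{A1}--\textbf{A4}:
\begin{itemize}
\item[(a)] $\nrm U\leq Cb^{-d}r_n^{2\omega-s}$ and $\E\nrm U^2\leq CQb^{-d}I_n(2\omega)$;
\item[(b)] if $\ell\geq\delta_n$, then $\scal{\E U,D(z-m)}\geq\lb/(2M^2)-C(\delta_n\lb)^{1/2}$;
\item[(c)] if $s\geq1$, then $\nrm{\E U-\pi(0)\Phi(z)}\leq C(\delta_n+\lb^{\,s})$.
\end{itemize}
\end{prop}

\begin{proof}
Only the values $|t|\leq b$ contribute. For such $t$, define $\varrho_t\in[r_n,1]$ by $h(\varrho_t)=|t|\vee h(r_n)$. Let $(V,V')$ be an optimal coupling of $\mu_0$ and $\mu_t$, and put
\[
\Delta=\nrm{V-V'},\qquad R=\nrm{V-z},\qquad R'=\nrm{V'-z},\qquad \widetilde R=(R\wedge R')\vee\varrho_t .
\]

\noindent\textbf{Step 1 --- Small balls.}
By \textbf{A3}, \eqref{eq:exp}, \eqref{eq:balance} and $\delta_n\leq\varrho_t^s$,
\begin{equation}\label{eq:Delta}
\nrm\Delta_{L^p}\leq Mb^\beta\varrho_t^{\omega+1-s\alpha}\leq C\delta_n\varrho_t^{1-s\alpha}\leq C\varrho_t^{1+s/p}.
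\end{equation}
For $r\geq\varrho_t$, Assumption \textbf{A4} and Markov's inequality give
\begin{equation}\label{eq:balls}
\PP(R\wedge R'\leq r)\leq\PP(R\leq2r)+\PP(\Delta>r)\leq M(2r+\lb)^s+C\varrho_t^s\leq CQr^s .
\end{equation}
Since $s\alpha<1$, a sum over dyadic values of $r$ yields $\|1/\widetilde R\|_{L^{1/\alpha}}\leq CQ^\alpha\varrho_t^{s\alpha-1}$; this is trivial if $\alpha=0$. By H\"older's inequality, \eqref{eq:Delta} and $\alpha\leq1/2$,
\begin{equation}\label{eq:holder}
\E[\Delta/\widetilde R]\leq CQ^{1/2}b^\beta\varrho_t^\omega .
\end{equation}
Moreover, polar coordinates and \eqref{eq:balance} give
\begin{equation}\label{eq:polar}
\int_{|t|\leq b}h(\varrho_t)^{-d}\,b^\beta\varrho_t^\omega\,dt\leq Cb^\beta I_n(\omega)\leq C\delta_n .
\end{equation}

\noindent\textbf{Step 2 --- The variance.}
We have $\nrm U\leq Ch(r_n)^{-d}$, which is the first bound in (a). For $r_n\leq r\leq1$, the condition $|t|\leq h(r)$ implies $\varrho_t\leq r$. So \eqref{eq:balls} gives
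\[
\PP(|X|\leq h(r),\ \nrm{Y-z}\leq r)\leq CQh(r)^dr^s.
\]
Cut the ball of center $z$ and radius $r$ into dyadic shells and an inner ball with radius in $[r_n,2r_n)$. On each piece $h$ is constant up to a factor $2^\nu$. Therefore, by \eqref{eq:exp},
\begin{equation}\label{eq:shell}
\E\left[\nrm U^2\ind{\nrm{Y-z}\leq r}\right]\leq CQb^{-d}\sum_{j\geq0,\ 2^{-j}r\geq r_n}(2^{-j}r)^{2\omega}.
\end{equation}
Take $r=1$. The event $\nrm{Y-z}>1$ adds at most $Cb^{-d}$, and (a) follows.

\medskip
\noindent\textbf{Step 3 --- The drift.}
The function $k_t$ is bounded by $Ch(\varrho_t)^{-d}$. It is constant on $[0,\varrho_t]$, and vanishes there if $|t|>h(r_n)$. Beyond $\varrho_t$, it satisfies $|k_t'(r)|\leq Ch(\varrho_t)^{-d}/r$ almost everywhere. Hence
\begin{equation}\label{eq:klip}
|k_t(R)-k_t(R')|\leq Ch(\varrho_t)^{-d}\Delta/\widetilde R .
\end{equation}
Let $e=D(z-m)$, let $u$ be as in Lemma~\ref{lem:cone}, and let $z'=(z+m)/2$. The lemma with $\tau=\ell/2$ shows that $u(z-V')\geq u(z'-V)-32\Delta^2/\ell^2$. With $w=0$, it also shows that $u(z-V)\geq u(z'-V)$. Using \eqref{eq:G1} and $p\leq2$, we obtain
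\[
u(z-V')-u(z'-V)\geq-C\Lambda,\qquad \Lambda=1\wedge\frac{\Delta^p}{\ell^p}\wedge\frac\Delta{R\vee R'},
\]
where $0/0=0$. Consequently
\begin{equation}\label{eq:split}
u(z-V')k_t(R')-u(z'-V)k_t(R)\geq-C\Lambda\,k_t(R\vee R')-|k_t(R)-k_t(R')| .
\end{equation}
If $R\vee R'>\varrho_t$, then $\Lambda\leq\Delta/\widetilde R$. Otherwise $k_t(R\vee R')=0$, unless $|t|\leq h(r_n)$ and $R\leq r_n$. Take expectations in \eqref{eq:split} and integrate against $\pi$. By \eqref{eq:holder}, \eqref{eq:polar} and \eqref{eq:klip},
\begin{equation}\label{eq:drift}
\scal{\E U,e}\geq\int\pi(t)\,\E[u(z'-V)k_t(R)]\,dt-CQ^{1/2}\delta_n-C\sup_{|t|\leq h(r_n)}\E\left[\Lambda\ind{R\leq r_n}\right].
\end{equation}

We claim that the supremum is at most $C\delta_n$. For these $t$, \eqref{eq:Delta} gives $\E\Delta^p\leq C\delta_n^pr_n^{p(1-s\alpha)}$. If $s\leq1$, this bound equals $C\delta_n^{p+1}$, and we use $\ell\geq\delta_n$. If $s\geq1$, then $r_n^s=\delta_n$ and the bound equals $C\delta_nr_n^p$, which settles the case $\ell\geq r_n$. If $s\geq1$ and $\ell<r_n$, then $\PP(R\leq r_n)\leq M(2r_n)^s=C\delta_n$. The claim is proved.

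In the first term of \eqref{eq:drift}, the law of $V$ does not depend on $t$, and $\int k_t(r)\,dt=1$ for every $r$. By \textbf{A2}, this term is at least $\pi(0)\scal{\Phi(z'),e}-Mb^\beta$, and $b^\beta\leq C\delta_n$. By convexity and \textbf{A1},
\[
\scal{\Phi(z'),e}\geq\frac{G(z')-G(m)}{\ell/2}\geq\frac{\lb}{2M}.
\]
Since $Q\leq3\lb/\delta_n$ by \eqref{eq:Q}, this proves (b).

\medskip
\noindent\textbf{Step 4 --- The bias.}
The norm of $D(z-V')k_t(R')-D(z-V)k_t(R)$ is at most
\[
2\Big(1\wedge\frac\Delta{R\vee R'}\Big)k_t(R\vee R')+|k_t(R)-k_t(R')| .
\]
The same integration bounds $\nrm{\E U-\pi(0)\Phi(z)}$ by $CQ^{1/2}\delta_n+C\,\PP(R\leq r_n)$. For $s\geq1$, this is at most $CQ\delta_n=C(\delta_n+\lb^{\,s})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The drift is controlled only outside a small ball, and it does not grow at infinity. The following lemma deals with both points.

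\begin{lem}\label{lem:lyap}
Let $\gamma_n=c_\gamma n^{-\gamma}$ with $1/2<\gamma\leq1$. Let $\ep_n>0$ tend to $0$, with $|\ep_{n+1}/\ep_n-1|\leq1/(2n)$ for large $n$. Suppose that $\ell_1\leq C$, that $\gamma_n\nrm{U_{n+1}}\leq C$ for all $n$, and that for some $a\in[1,2)$, some $A,c_0>0$ and all large $n$,
\begin{align*}
\gamma_n\E\big[\nrm{U_{n+1}}^2\,\big|\,\Fn\big]&\leq C\ep_n^2(1+\lb_n/\ep_n)^a,\\
\scal{\E[U_{n+1}\,|\,\Fn],D(Z_n-m)}&\geq c_0\lb_n\qquad\text{whenever }\ell_n\geq A\ep_n .
\end{align*}
If $\gamma<1$ or $c_0c_\gamma\geq3$, then
\[
\E\ell_n^2\leq C'\ep_n^2,\qquad \E\Big\|\sum_{k\leq n}U_{k+1}\Big\|\leq C'\ep_n/\gamma_n,
\]
where $C'$ depends only on the constants, thresholds and sequences in the hypotheses.
\end{lem}

\begin{proof}
Let $T_n=(\ell_n-A\ep_n)_+$ and $V_n=\cosh T_n-1$. The function $(z,r)\mapsto\cosh((\nrm{z-m}-r)_+)$ is $C^1$ on $H\times(0,\infty)$, and piecewise $C^2$ along segments. Its second derivative is bounded by a multiple of the function itself, because $\sinh T\leq T\cosh T$. The increments of $(Z_n,A\ep_n)$ are bounded, $|\ep_{n+1}-\ep_n|\leq C\gamma_n\ep_n$, and $\lb_n\leq(T_n\wedge1)+A\ep_n$. So Taylor's formula gives
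\[
\E[V_{n+1}|\Fn]\leq V_n-c_0\gamma_n\lb_n\sinh T_n+C\gamma_n\Big[\ep_n\sinh T_n+\big(\ep_n^2+\ep_n^{2-a}(T_n\wedge1)^a\big)\cosh T_n\Big].
\]
We have $\lb_n\sinh T_n\geq(T_n\wedge1)\sinh T_n\geq V_n$. Since $\sinh T_n\leq V_n+\sqrt{2V_n}$ and $T_n^2\leq2V_n$, the bracket is at most
\[
C\big(\ep_n^2+\ep_nV_n^{1/2}+\ep_n^{2-a}V_n^{a/2}+\ep_n^{2-a}V_n\big).
\]
By Young's inequality, for large $n$,
\[
\E V_{n+1}\leq\big(1-\tfrac23c_0\gamma_n\big)\E V_n+C\gamma_n\ep_n^2 .
\]
For large $n$ we also have $\ep_{n+1}^2\geq(1-1/n)\ep_n^2\geq(1-\frac13c_0\gamma_n)\ep_n^2$. Each $V_n$ is bounded by a deterministic constant, so an induction gives $\E V_n\leq B\ep_n^2$ for $B$ large enough. The first claim follows from $\ell_n^2\leq4V_n+2A^2\ep_n^2$.

For the second claim, sum $U_{k+1}=(Z_k-Z_{k+1})/\gamma_k$ by parts. The norm of the sum is at most
\[
\frac{\ell_1}{\gamma_1}+\frac{\ell_{n+1}}{\gamma_n}+C\sum_{k\leq n}k^{\gamma-1}\ell_k .
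\]
We conclude with $\ep_k\leq C\ep_n\sqrt{n/k}$ and $\gamma>1/2$.
\end{proof}

To prove the theorem, use Proposition~\ref{prop:step} with $b=b_n$ and $z=Z_n$. By (a), \eqref{eq:balance} and \eqref{eq:Q},
\[
\gamma_n\nrm{U_{n+1}}\leq C\delta_n^2r_n^{-s}\leq C,\qquad
\gamma_n\E\big[\nrm{U_{n+1}}^2\,\big|\,\Fn\big]\leq C\delta_n^2(1+\lb_n/\delta_n).
\]
By (b), the drift condition holds with $\ep_n=\delta_n$, $c_0=1/(4M^2)$ and $A$ large. Lemma~\ref{lem:lyap} applies with $a=1$, and all its constants are uniform over $\mathcal P$. \qed

\subsection{Perturbations of a law}

Let $\mu$ have a finite moment of order $p$, and define $[f]$ as in Section 2. For $g$ bounded and centered under $\mu$, put
\[
\nrm g_*=\sup\Big\{\int fg\,d\mu:\ f\in C^1_b,\ [f]\leq1\Big\}.
\]
We write $\nrm\cdot_2$ for the norm of $L^2(\mu)$. Comparisons of the following type are due to \cite{Loe06} and \cite{Pey18}.

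\begin{lem}\label{lem:wass}
(a) If $g,g'$ are centered and bounded by $1/2$ in absolute value, then
\[
\W_p((1+g)\mu,(1+g')\mu)\leq2\nrm{g-g'}_*.
\]
(b) Suppose that $p=1$ or that $\mu$ is log-concave. For probability measures $\mu',\mu''\leq2\mu$ and $f\in C_b^1$, we have $|\int f\,d\mu'-\int f\,d\mu''|\leq2[f]\,\W_p(\mu',\mu'')$.
\end{lem}

\begin{proof}
For $p=1$ both claims follow from Kantorovich--Rubinstein duality. Let $p>1$.

(a) By the Hahn--Banach theorem, there is $v\in L^p(\mu;H)$, of norm $\nrm{g-g'}_*$, such that $\int f(g'-g)\,d\mu=\int\scal{\nabla f,v}d\mu$ on $C_b^1$. Let $g_\tau=(1-\tau)g+\tau g'$. The path $(1+g_\tau)\mu$ solves the continuity equation with velocity $v/(1+g_\tau)$, whose $L^p$ norm under $(1+g_\tau)\mu$ is at most $2\nrm{g-g'}_*$. This norm bounds the $\W_p$-speed of the path \citep[Theorem 8.3.1]{AGS08}.

(b) Let $a>1$. For log-concave $\mu$, the functional $\mu'\mapsto\int(d\mu'/d\mu)^a\,d\mu$ is geodesically convex for $\W_p$ \citep[Theorem 9.4.12]{AGS08}. So there is an optimal coupling $(V,V')$ of $\mu'$ and $\mu''$ such that each $(1-\tau)V+\tau V'$ has a density of $L^a(\mu)$ norm at most $2$. Integrate $\nabla f$ along $[V,V']$ and use H\"older's inequality twice. The difference of the integrals is at most $2^\alpha\,\W_p(\mu',\mu'')\nrm{\nabla f}_{L^{a/((a-1)\alpha)}(\mu)}$. Now let $a\to\infty$.
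\end{proof}

Let $1\geq h_0>\dots>h_J>0$ satisfy $h_{j+1}\leq\tau h_j$ for a fixed $\tau<1$. Since $(h_i\wedge h_j)^d\leq\tau^{d|i-j|/2}(h_ih_j)^{d/2}$, we have for all $a_j\geq0$
\begin{equation}\label{eq:schur}
\int\Big(\sum_ja_j\ind{|t|\leq h_j}\Big)^2dt\leq C_\tau\sum_ja_j^2h_j^d .
\end{equation}

\begin{lem}\label{lem:bump}
Let $g_0,\dots,g_J$ be centered, with $\sum_j|g_j|\leq1/2$, $\nrm{g_j}_*\leq Lh_j^\beta$ and $n\sum_jh_j^d\nrm{g_j}_2^2\leq C$. Put $\chi(t)=1\wedge2(1-|t|)_+$ and
\[
\mu_t=\Big(1+\sum_j\chi(t/h_j)g_j\Big)\mu .
\]
Then $\W_p(\mu_t,\mu_{t'})\leq C_\tau L|t-t'|^\beta$. With $\pi=\pi_*$ and $n$ observations, the two error probabilities of any test of this model against the model $\mu_t\equiv\mu$ add up to at least $c>0$.
\end{lem}

\begin{proof}
Let $w=|t'|-|t|\geq0$. By Lemma~\ref{lem:wass}, it suffices to bound $\sum_j|\chi(t/h_j)-\chi(t'/h_j)|h_j^\beta$ by $C_\tau w^\beta$. The terms with $h_j\leq w$ are bounded by a geometric series. A term with $h_j>w$ is at most $2wh_j^{\beta-1}\leq2w^\beta$. It vanishes unless $h_j/2\leq|t'|\leq2h_j$, which holds for a bounded number of indices.

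By \eqref{eq:schur}, the $\chi^2$ divergence between the two laws of $(X,Y)$ is at most $C/n$. The Kullback divergence between the samples is thus at most $C$, and the errors add up to at least $e^{-C}/2$ \citep[Theorem 2.2]{Tsy09}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\paragraph{Step 1 --- The reference law.}
Define a set of radii by $\mathcal S=\{1\}$ if $s>s_*$, $\mathcal S=\{r_n\}$ if $s<s_*$, and $\mathcal S=\{2^{-j}:j\geq0,\ 2^{-j}\geq r_n\}$ if $s=s_*$. Let $N$ be its cardinality.

Let $k=1\vee\lceil s\rceil$, and let $\Theta$ be uniform on the half-sphere $\{y\in\R^k:\nrm y=1,\ y_1>0\}\subset H$. Let $S$ be independent of $\Theta$, with density $\varphi$ on $[-1,1]$ given by
\[
\varphi(v)=\frac s2|v|^{s-1}\ \text{ if }s\geq1,\qquad
\varphi(v)\propto1+\sum_{r\in\mathcal S}r^{s-1}\ind{\delta_n/2<|v|\leq r}\ \text{ if }s<1.
\]
Let $\mu$ be the law of $S\Theta$. For $s\geq1$ this is the law in \eqref{eq:Pstar}. For $s<1$, the normalizing constant lies between $2$ and $2+2\sum_{\mathcal S}r^s\leq C$. In that case $c\leq\varphi(v)\leq C|v|^{s-1}$, and $\varphi\leq C$ on $[-\delta_n/2,\delta_n/2]$. In all cases, for $r\in\mathcal S$,
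\begin{equation}\label{eq:phi}
cr^s\leq\PP(r/2<|S|\leq r)\leq Cr^s,\qquad \int_{-r}^r\varphi^{1-p}\leq Cr^{p(1-s\alpha)}.
\end{equation}
For $s<1$, the central interval adds $C\delta_n$ to the last integral, and we have used $\delta_n\leq r^\sigma=r^{p(1-s\alpha)}$.

Let $g$ be a bounded centered function of $S$, and let $F(v)=\int_{-1}^vg\varphi$. An integration by parts along each diameter gives $\int fg\,d\mu=-\E\int F(v)\scal{\nabla f(v\Theta),\Theta}dv$. Hence $\nrm g_*^p\leq\int|F|^p\varphi^{1-p}$. In particular, for $0\leq r'\leq r$,
\begin{equation}\label{eq:annulus}
\nrm{\sign(S)\ind{r'<|S|\leq r}}_*\leq\PP(r'<|S|\leq r)\Big(\int_{-r}^r\varphi^{1-p}\Big)^{1/p}.
\end{equation}

\paragraph{Step 2 --- The alternative.}
For $r\in\mathcal S$, set
\[
g_r=\frac{\delta_n}{2Nr^s}\sign(S)\ind{r/2<|S|\leq r},\qquad h_r^\beta=\frac{\delta_n}N\,r^{1-s\alpha}.
\]
The $h_r$ decrease geometrically with $r$, and $\sum_r|g_r|\leq1/2$ because $\delta_n\leq r^s$. By \eqref{eq:phi} and \eqref{eq:annulus}, $\nrm{g_r}_*\leq Ch_r^\beta$. Since $(1-s\alpha)d/\beta-s=-\omega(2+d/\beta)$,
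\[
n\sum_{r\in\mathcal S}h_r^d\nrm{g_r}_2^2\leq C\sum_{r\in\mathcal S}\Big(\frac{\delta_n}{N\rho_nr^\omega}\Big)^{2+d/\beta}.
\]
If $s\neq s_*$, the last sum has one term, equal to $1$. If $s=s_*$, then $N$ is of order $L_n$ and each term is of order $1/L_n$. So Lemma~\ref{lem:bump} applies. It provides two models that satisfy the H\"older condition and cannot be reliably distinguished. Their conditional laws at $0$ are $\mu$ and $\mu'=(1+\sum_rg_r)\mu$.

\paragraph{Step 3 --- The medians.}
The median of $\mu$ is $0$. Let $m'$ be that of $\mu'$. By \eqref{eq:phi}, the mean of $\sign(S)$ under $\mu'$ lies between $c\delta_n$ and $C\delta_n$. If $k=1$, the bounds on $\varphi$ give $c\delta_n\leq|m'|\leq C\delta_n$. If $k\geq2$, then $s>1$ and $\int D(y-m')\,d\mu'=0$, so \eqref{eq:G1} gives
\[
c\delta_n\leq\Big\|\int D(y)\,d\mu'\Big\|\leq2\nrm{m'}\int\frac{d\mu'}{\nrm y}\leq C\nrm{m'}.
\]

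\paragraph{Step 4 --- The assumptions.}
All the conditional laws have a density at most $C\nrm y^{s-k}$ on $\R^k$. For $s>0$, they therefore give mass at most $Cr^s$ to every ball of radius $r$. For $s=0$ there is nothing to check.

It remains to verify \textbf{A1} for $\mu'$; the case of $\mu$ is the same. If $k=1$, then $G$ grows quadratically along the line, since the density is bounded below and $|m'|\leq1/2$ for large $n$. An orthogonal displacement $w$ increases every distance involved by at least $\nrm w^2/6$, since these distances are at most $3$. If $k\geq2$, then $\nrm{m'}\leq1$, and \eqref{eq:growth} gives
\[
G(m'+v)-G(m')\geq\frac{\nrm v^2}{24}\int\operatorname{dist}(y,m'+\R v)^2\,d\mu'.
\]
The integral is bounded below, because $\mu'\geq\mu/2$ and the covariance of $\mu$ is a fixed multiple of the identity of $\R^k$.

Both models thus belong to $\mathcal P$ for $M$ large, and their medians are at least $c\delta_n$ apart. The theorem follows by applying Lemma~\ref{lem:bump} to the test that selects the median closest to $\widehat m_n$. \qed

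\subsection{Proof of Theorem~\ref{thm:clt}}

\paragraph{Step 1 --- Linearization.}
Fix $a$ with $1<a<s\wedge2$. By Taylor's formula and \eqref{eq:G1}, the remainder in the first order expansion of $D(w+v)$ at $w$ is at most $C(\nrm v/\nrm w)^a$. By \textbf{A4}, $\int\nrm{y-m}^{-a}d\mu_0<\infty$. Hence
\begin{equation}\label{eq:lin}
\nrm{\Phi(m+v)-\Gamma v}\leq C\nrm v^a .
\end{equation}
By \textbf{A1}, $\Gamma\geq M^{-1}\mathbf I_H$.

Here $\omega>0$ and $\delta_n=\rho_n=r_n^s$. Put $\ep_n=\rho_nn^{\eta(d+1)/2}$, and choose $\eta<1/2$ so small that
\[
\ep_n^a=o(\rho_n),\qquad n^{\eta d/2}r_n^{2\omega}\to0.
\]
Use Proposition~\ref{prop:step} with $b=\tilde b_n$ and $z=Z_n$. We have $\gamma_n\tilde b_n^{-d}=c_\gamma\ep_n^2$ and $\gamma_n\nrm{U_{n+1}}\leq C\ep_n^2/\rho_n\leq C$. Also $Q=1+\lb_n^{\,s}/\rho_n\leq1+(\lb_n/\ep_n)^a$ for large $n$. So Lemma~\ref{lem:lyap} applies. In particular $\E\ell_n^a=o(\rho_n)$ and $\E Q\leq C$. By Proposition~\ref{prop:step}(c) and \eqref{eq:lin},
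\[
\E\nrm{\E[U_{n+1}|\Fn]-\pi(0)\Gamma(Z_n-m)}\leq C\rho_n .
\]
Let $\xi_{n+1}=U_{n+1}-\E[U_{n+1}|\Fn]$ and $v_n=(\sum_{k\leq n}\tilde b_k^{-d})^{1/2}$. The latter is of order $n^{1+\eta d/2}\rho_n$, so both $\ep_n/\gamma_n$ and $\sum_{k\leq n}\rho_k$ are $o(v_n)$. The second bound of Lemma~\ref{lem:lyap} then gives
\begin{equation}\label{eq:mart}
n\,\pi(0)\,\Gamma(\Zbar_n-m)=-\sum_{k\leq n}\xi_{k+1}+o_P(v_n).
\end{equation}

\paragraph{Step 2 --- The martingale.}
By Proposition~\ref{prop:step}(a), $\max_{k\leq n}\nrm{\xi_{k+1}}/v_n\leq Cn^{\eta d/2}r_n^{2\omega}\to0$. With $w=(1\wedge(\nrm{y-Z_n}\vee r_n))^\nu$,
\[
\tilde b_n^d\,\E[U_{n+1}\otimes U_{n+1}|\Fn]=\iint\pi(\tilde b_nt)\,\frac{K(t/w)^2}{w^{2d}}\,D(y-Z_n)^{\otimes2}\,\mu_{\tilde b_nt}(dy)\,dt .
\]
Fix $r\in(0,1)$, and insert a Lipschitz cutoff equal to $0$ for $\nrm{y-Z_n}\leq r/2$ and to $1$ for $\nrm{y-Z_n}\geq r$. By \eqref{eq:shell}, the part removed has expected trace at most $Cr^{2\omega}$. The remaining integrand is bounded and Lipschitz in $y-Z_n$ for the trace norm. By \textbf{A2}, \textbf{A3} and $\E\ell_n\to0$, we may replace in it $\pi(\tilde b_nt)$, $\mu_{\tilde b_nt}$ and $Z_n$ by $\pi(0)$, $\mu_0$ and $m$.

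Letting $r\to0$, we see that the displayed operator converges to $\pi(0)^2\Sigma$, in $L^1$ for the trace norm. Since $\E[U_{n+1}|\Fn]$ is bounded, the Toeplitz lemma gives the same limit for $v_n^{-2}\sum_{k\leq n}\E[\xi_{k+1}\otimes\xi_{k+1}|\mathcal F_k]$. A martingale array in $H$ whose increments tend uniformly to zero, and whose conditional covariance converges in probability for the trace norm to a fixed operator, is asymptotically Gaussian with that covariance; this follows from \citet[Theorem 5.1]{Jak88}. We conclude with \eqref{eq:mart}. \qed

\subsection{Proof of Theorem~\ref{thm:weights}}

\paragraph{Step 1 --- The model.}
Let $r(t)=1\wedge|t|^{\beta'/s}$, so that $r(t)^{1+s/p}=1\wedge|t|^\beta$. If $r'=r(t')\leq r=r(t)$, then Lemma~\ref{lem:wass} and \eqref{eq:annulus} give
\[
\W_p(\mu_t,\mu_{t'})\leq C(r^s-r'^s)\,r^{1-s\alpha}\leq C(r^{1+s/p}-r'^{1+s/p})\leq C|t-t'|^\beta .
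\]
Since $\mu_0=\mu$, we have $m=0$, and the other requirements were checked in Section~\ref{sec:lower}. With $e_1$ the first basis vector and $c_1=\E\Theta_1/2$,
\begin{equation}\label{eq:meanD}
\int D(y)\,\mu_t(dy)=c_1\big(1\wedge|t|^{\beta'}\big)e_1 .
\end{equation}

\paragraph{Step 2 --- Weighted medians.}
Let $h>0$. With probability at least $1/2$, at most $Cnh^d$ covariates satisfy $|X_i|\leq h$. On this event, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:dicho}
\sum_iw_i\ind{|X_i|>h}\geq\frac12\qquad\text{or}\qquad\sum_iw_i^2\geq\frac c{nh^d}.
\end{equation}
Take $h=n^{-1/(2\beta'+d)}$ and $T=\sum_iw_i\scal{D(Y_i),e_1}$. Given the covariates, the terms $\scal{D(Y_i),e_1}$ are independent and bounded, with variances bounded below. So the conditional fourth moment of $T$ is at most $C$ times the square of its conditional second moment. On the event above, this second moment is at least $ch^{2\beta'}$, by \eqref{eq:meanD} and \eqref{eq:dicho}. The Paley--Zygmund inequality gives $\PP(|T|\geq ch^{\beta'})\geq c$.

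By optimality, $\sum_iw_iv_i=0$ for some vectors with $\nrm{v_i}\leq1$, where $v_i=D(Y_i-\widehat m_n)$ if $Y_i\neq\widehat m_n$. Hence $|T|\leq\sum_iw_i\nrm{D(Y_i)-v_i}$. Suppose that $\nrm{\widehat m_n}\leq a$. If $s>1$, the last sum is at most $2a\sum_iw_i/\nrm{Y_i}$, by \eqref{eq:G1}. If $s=1$, the responses and $\widehat m_n$ lie on one line, and the sum is at most $2\sum_iw_i\ind{\nrm{Y_i}\leq a}$. In both cases the bound has expectation at most $Ca$. Take for $a$ a small multiple of $h^{\beta'}$; Markov's inequality then gives (i).

\paragraph{Step 3 --- The averaged algorithm.}
Let $\Phi_t(z)=\int D(z-y)\,\mu_t(dy)$, so that $\E[U_{n+1}|\Fn]=\pi(0)\int K(t)\Phi_{h_nt}(Z_n)\,dt$. For $|t|\leq1$, \eqref{eq:Pstar}, \eqref{eq:G1} and \eqref{eq:meanD} give
\[
\nrm{\Phi_t(z)-\Phi(z)}\leq|t|^{\beta'},\qquad
\big\|\Phi_t(z)-\Phi(z)+c_1|t|^{\beta'}e_1\big\|\leq C\nrm z\,r(t)^{s-1}.
\]
Put $\ep_n=h_n^{\beta'}$. By the first bound, \textbf{A1} and $\gamma_n/h_n\leq C\ep_n^2$, Lemma~\ref{lem:lyap} applies. By the second bound and \eqref{eq:lin},
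\[
\E[U_{n+1}|\Fn]=\pi(0)\left(\Gamma Z_n-c_2\ep_ne_1\right)+o(\ep_n)\quad\text{in }L^1,\qquad c_2=c_1\int K(t)|t|^{\beta'}dt>0 .
\]
Sum over the first $n$ steps. The sum of the $U_{k+1}$ is $O_P(\ep_n/\gamma_n)$, and its martingale part is $O_P(\sqrt{n/h_n})$. Both are $o_P(n\ep_n)$. Therefore $\Zbar_n/\ep_n$ converges in probability to $c_2(1-\zeta\beta')^{-1}\Gamma^{-1}e_1$. \qed

\subsection{Proof of Theorem~\ref{thm:besov}}\label{sec:besov}

\paragraph{Step 1 --- Decomposition of $\psi$.}
For $f\in L^2(\mu)$, let $N(f)\in[0,\infty]$ be the infimum of $\liminf_i[f^{(i)}]$ over the sequences of $C_b^1$ that converge to $f$ in $L^2(\mu)$. This is a lower semicontinuous seminorm, and truncation to $[0,1]$ does not increase it. Lemma~\ref{lem:wass}(b) remains true with $N(f)$ in place of $[f]$.

The minimum of $\nrm{\psi-f}_2^2+4^{-j}N(f)^2$ equals $\kappa_j^2$, and it is attained at some $f_j$ with values in $[0,1]$. Put $g_j=\psi-f_j$. Perturbing $f_j$ in a direction $f\in C^1_b$, and then along $f_j$ itself, we find
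\[
\int g_jf\,d\mu\leq4^{-j}N(f_j)[f],\qquad\int g_jf_j\,d\mu=4^{-j}N(f_j)^2 .
\]
Hence $g_j$ is centered, $|g_j|\leq1$, and
\begin{equation}\label{eq:gj}
N(f_j)\leq2^j\kappa_j,\qquad\nrm{g_j}_2\leq\kappa_j,\qquad\nrm{g_j}_*\leq2^{-j}\kappa_j,\qquad\int g_j\psi\,d\mu=\kappa_j^2 .
\end{equation}
Clearly $\kappa_j/2\leq\kappa_{j+1}\leq\kappa_j\leq1$. Also $\kappa_j>0$. Otherwise $N(\psi)=0$, and $\psi$ would have the same integral under all laws $\mu'\leq2\mu$, so it would be constant.

For $j\leq J$, define $E_J=\rho_nB_J^{1/q}$ and
\[
h_j^\beta=\frac{E_J}{B_J}(2^{-j}\kappa_j)^{q-1},\qquad \lambda_{j,J}=\frac{E_J}{B_J}(2^{-j}\kappa_j)^{q-2}.
\]
As $j$ grows, $h_j$ decreases and $\lambda_{j,J}$ increases, both at least geometrically. Since $E_J/B_J\leq E_0/B_0\to0$, we have $h_0\leq1$ for all $J$ when $n$ is large. From $2-q=\theta q=(q-1)d/\beta$ and $n(E_J/B_J)^{2+d/\beta}B_J=1$, we get
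\begin{equation}\label{eq:id}
\sum_{j\leq J}2^j\kappa_jh_j^\beta=\sum_{j\leq J}\lambda_{j,J}\kappa_j^2=E_J,\qquad nh_j^d\lambda_{j,J}=\frac1{E_J}.
\end{equation}

\paragraph{Step 2 --- The upper bound.}
With $f_{-1}=0$, consider
\[
\widehat T=\frac1n\sum_{i=1}^n\sum_{j=0}^J(f_j-f_{j-1})(Y_i)\,\frac{\ind{|X_i|\leq h_j}}{\PP(|X|\leq h_j)}.
\]
By \eqref{eq:gj}, $N(f_j-f_{j-1})\leq2^{j+1}\kappa_j$ and $\nrm{f_j-f_{j-1}}_2\leq C\kappa_j$. By Lemma~\ref{lem:wass}(b) and \eqref{eq:id}, the bias is at most $CE_J+2\int|g_J|\,d\mu$. By \eqref{eq:schur} and \eqref{eq:id}, the variance is at most $C\sum_j\kappa_j^2/(nh_j^d)=CE_J^2$.

In general $\int|g_J|\,d\mu\leq\kappa_J$. If $\psi$ is an indicator, then $g_J\geq0$ where $\psi=1$, and $g_J\leq0$ elsewhere. As $g_J$ is centered, $\int|g_J|\,d\mu=2\int g_J\psi\,d\mu=2\kappa_J^2$. This proves both upper bounds.

\paragraph{Step 3 --- The lower bound.}
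For large $n$ we have $\lambda_{0,0}\leq1$. Moreover $\lambda_{J+1,J+1}\leq4\lambda_{J,J}$, and $\lambda_{J,J}\to\infty$ as $J\to\infty$, because $B_J\leq C2^{J\theta q}$. We may therefore choose $J$ with $1\leq\lambda_{J,J}\leq4$, and then $\sum_{j\leq J}\lambda_{j,J}\leq C$. By \eqref{eq:gj} and \eqref{eq:id},
\[
\nrm{\lambda_{j,J}g_j}_*\leq h_j^\beta,\qquad n\sum_{j\leq J}h_j^d\nrm{\lambda_{j,J}g_j}_2^2\leq1 .
\]
Apply Lemma~\ref{lem:bump} to the functions $c\lambda_{j,J}g_j$, with $c$ small. The two models belong to $\mathcal Q$, and their values of $\int\psi\,d\mu_0$ differ by $cE_J$. Thus $\mathcal R_n(\psi)\geq cE_J$. Since $E_J\geq\lambda_{J,J}\kappa_J^2\geq\kappa_J^2$, the lower bound follows.

If $B_\infty<\infty$, then $\kappa_J\to0$ and the upper bound is $O(\rho_n)$. Conversely, for every fixed $J$, the lower bound is at least $c\,(\rho_nB_J^{1/q}\wedge\kappa_J^2)$. So $\mathcal R_n(\psi)/\rho_n\to\infty$ if $B_\infty=\infty$.

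\paragraph{Step 4 --- Local averages.}
If $\sup_j2^j\kappa_j<\infty$, then $f_j\to\psi$ in $L^2(\mu)$ and $N(\psi)<\infty$. The regression function $t\mapsto\int\psi\,d\mu_t$ is then $\beta$-H\"older, uniformly over $\mathcal Q$, and the usual kernel estimator attains $\rho_n$.

Conversely, fix $j$ and put $L=2^j\kappa_j$. By Lemma~\ref{lem:wass}(a) and \eqref{eq:gj}, the model
\[
\mu_t=\Big(1+\tfrac12\big(1\wedge(2^j|t|^\beta/\kappa_j)\big)g_j\Big)\mu
\]
belongs to $\mathcal Q$, and $\int\psi\,d\mu_t-\int\psi\,d\mu_0=\frac12(\kappa_j^2\wedge L|t|^\beta)$. The variance of $\psi$ under $\mu_t$ is at least half its variance under $\mu$. Use \eqref{eq:dicho} with $h=(nL^2)^{-1/(2\beta+d)}$. For large $n$, every average with covariate weights has a root mean square error of at least $cL^\theta\rho_n$, where $c$ does not depend on $j$. The rate $\rho_n$ therefore requires $\sup_j2^j\kappa_j<\infty$. \qed

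\end{document}
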